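\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\yb}{{\boldsymbol{y}}}
\newcommand{\Gb}{{\boldsymbol{G}}}
\newcommand{\ab}{{\boldsymbol{a}}}
\newcommand{\db}{{\boldsymbol{d}}}
\newcommand{\ub}{{\boldsymbol{u}}}
\newcommand{\zb}{{\boldsymbol{z}}}
\newcommand{\etab}{{\boldsymbol{\eta}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{{A(\mathbb{T})}}
\newcommand{\half}{\tfrac12}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Lower bounds for predicting sparse circle maps from their dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krahmer, K\"uhn and Sissouno gave a recovery guarantee for circle maps that are $s$-sparse
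trigonometric polynomials of degree $N$, sampled from their own invariant density $h\ge\xi$.
Up to logarithms, it requires $M\ge s\xi^{-3/2}$ samples and bounds the Wiener norm error of the
Lasso by $\xi^{-1}\sigma s/\sqrt M$ at noise level $\sigma$. We determine the optimal powers of
$\xi$ for independent samples, $C\le s\le cN$, $1/N\le\xi\le c$ and $\sigma\le1$. The required
sample size is $s/\xi$ up to logarithms. Beyond it, the minimax error has order
$\sigma s\sqrt{\log(N/s)/(\xi M)}$ whenever this quantity is at most one. For the Lasso, the factor
$\xi^{-1}$ is sharp under every tuning, once $N$ and $M/\log N$ exceed fixed powers of $s/\xi$.
For consecutive states of a stationary trajectory the guarantee fails: at noise level
$\sigma\ge1/N$, even $cN\xi^{-4/3}$ states can be insufficient for a map with five coefficients.
\end{abstract}

\section{Introduction}

The equations of a dynamical system often have to be inferred from observations of its states. If
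the unknown map is expanded in a fixed basis, this leads to a linear model
\begin{equation}\label{eq:model}
\yb=\Gb\ab+\etab\,,
\end{equation}
in which $\ab$ contains the coefficients, $\Gb$ the values of the basis functions at $M$ observed
states, and $\etab$ the noise. A sparsity assumption on $\ab$ is a popular way to keep $M$ small
\cite{BPK}. Guarantees are available, for example, for many short trajectories with random
initial conditions \cite{STW} and for linear systems driven by noise \cite{FMS}.

Krahmer, K\"uhn and Sissouno \cite{KKS} study a model in which the states are distributed according
to the invariant measure of the unknown map. They consider $s$-sparse trigonometric polynomials of
degree $N$ on the circle whose invariant density is at least $\xi\ge C\sqrt{s/N}$. Their theorem
states that the Lasso satisfies
\begin{equation}\label{eq:KKS}
\|\hat\ab-\ab\|_1\le \frac{C\sigma s}{\xi}\sqrt{\frac{\log N}{M}}
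\qquad\text{if}\qquad
M\ge \frac{Cs\log N}{\xi^{3/2}}\log\frac{Cs\log N}{\xi^{3/2}}\,.
\end{equation}
The dynamics enters only through $\xi$. It is therefore natural to ask for the correct powers of
$\xi$, and whether $\xi$ alone can control recovery from a trajectory.

For regression with a freely chosen design, such questions have been studied in detail. Minimax
lower bounds are given in \cite{RWY,Ve}. Pathak and Ma \cite{PM} determine how the minimax $\ell_2$
error depends on the smallest singular value of a design with at least as many rows as columns.
Using diagonal designs with unequal column norms, they also show that no tuning of the Lasso attains
it. Lower bounds for the prediction error of the Lasso appear in \cite{Be,DHL,ZWJ}.

These results do not settle the question for the model of \cite{KKS}, because there the design
cannot be chosen. An unfavorable design has to be the invariant measure of a sparse map. Moreover,
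a change of the map changes the design, so the sampling points carry information that is not
affected by the noise. A lower bound requires exponentially many well separated sparse maps that all
have invariant densities, and these densities have to be statistically almost indistinguishable.
Since the maps have critical points, neither existence nor stability of the densities is
automatic.\medskip

In this paper we construct such a family and draw three conclusions; the parameter ranges are given
in Section~\ref{sec:results}. For independent samples, the optimal powers in \eqref{eq:KKS} are
$\xi^{-1/2}$ in the error and $\xi^{-1}$ in the sample size. The Lasso achieves the second but, under
any tuning, not the first. For consecutive states, the sample size can exceed the total number of
coefficients, so that sparsity gives no reduction in the worst case. To our knowledge, these are
the first lower bounds for this model.

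Our maps are intermittent in the sense of Pomeau and Manneville \cite{PoMa}: orbits spend most of
their time near an almost neutral fixed point. That data at a fixed point cannot identify a sparse
model is noted in \cite{GAL}. We analyze the densities with distortion estimates in the spirit of
Thaler \cite{Th}, with invariant cones as in \cite{BT,LSV}, and with a splitting argument as in
\cite{KKM,Nu}. Linear response for intermittent maps is established in \cite{BS,BT,Ko}, and in the
presence of a critical point in \cite{Le}. The new ingredient is the pointwise stability estimate
\eqref{eq:stab}. It is uniform as the multiplier tends to one and the number of branches tends to
infinity, and it gains a factor $\xi$.

\section{Statement of problem}

Let $\mathbb S^1=[0,1]/(0\sim1)$ and $\Phi_n(x)=\exp(2\pi\mathrm{i}nx)$. The Wiener norm of
$f=\sum_na_n\Phi_n$ is $\|f\|_\A=\|\ab\|_1$. The letters $c,C$ denote positive absolute constants
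that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

\begin{definition}
The class $\F(s,N,\xi)$ consists of all $f=\sum_{|n|\le N}a_n\Phi_n$ with $0\le f\le1$ and at most
$s$ nonzero coefficients such that the induced map of $\mathbb S^1$ has an ergodic invariant
probability measure $d\nu=h\,dx$ with $h\ge\xi$ almost everywhere.
\end{definition}

This is the class of \cite{KKS}, with three adjustments that are needed for it to be nonempty.
Frequencies of both signs are allowed, since $f$ is real. The values $0$ and $1$ are allowed, since
otherwise the image of $f$ omits an arc, on which $h$ would vanish. Finally, $\nu$ is unique only
among absolutely continuous invariant probability measures, since $f$ always has a fixed point.

We observe $(x_i,y_i)$ for $i=1,\dots,M$, where $y_i=f(x_i)+\eta_i$. The $\eta_i$ are independent
$\mathcal N(0,\sigma^2)$ variables, independent of the states. This is \eqref{eq:model} with
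$G_{i,n}=\Phi_n(x_i)$. We distinguish two sampling schemes.
\begin{enumerate}
\item[(I)] \emph{Independent states:} $x_1,\dots,x_M$ are independent with law $\nu$.
\item[(T)] \emph{Consecutive states:} $x_1$ has law $\nu$, and $x_{i+1}=f(x_i)$.
\end{enumerate}
A single trajectory is the motivation in \cite{KKS}. The proof there uses a result of \cite{RZ} for
matrices with independent rows, and so concerns (I).

\section{Lower bounds for circle maps}\label{sec:results}

An estimator is any measurable function of the data; it may depend on $s,N,\xi,\sigma$. A Lasso
estimate with parameter $\lambda>0$ is any
\begin{equation}\label{eq:lasso}\tag{L}
\ab_\lambda\in\arg\min_{\ab'\in\mathbb C^{2N+1}}
\Big\{\frac1M\|\yb-\Gb\ab'\|_2^2+2\lambda\|\ab'\|_1\Big\},
\end{equation}
and $f_\lambda$ is the polynomial with these coefficients. The parameter used in \cite{KKS} is
$\lambda_*=4\sigma\sqrt{\log N/M}$. Our first result applies to all estimators.

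\begin{theorem}\label{thm:minimax}
Let $C\le s\le cN$, $1/N\le\xi\le c$, $0<\sigma\le1$ and $M\ge1$. Set
\[
R=\min\Big\{N^2,\ \exp\Big(\frac{c\,s\log(N/s)}{\xi M}\Big)-1\Big\}.
\]
Under (I), for every estimator $\hat f$ there is $f\in\F(s,N,\xi)$ such that, with probability at
least $1/2$,
\[
\|\hat f-f\|_\A\ge c\min\{1,\sigma\sqrt{sR}\}\,.
\]
\end{theorem}

Since $s\log(N/s)/(\xi M)\le N^2$, the lower bound is always at least
\begin{equation}\label{eq:rate}
c\min\Big\{1,\ \sigma s\sqrt{\frac{\log(N/s)}{\xi M}}\Big\}.
\end{equation}
The exponential form gives a necessary sample size. An error of at most $B\sigma\sqrt s$ for all
small $\sigma$, where $2\le B<cN$, requires $M\ge cs\log(N/s)/(\xi\log B)$. The following upper
bounds use only standard arguments.

\begin{proposition}\label{prop:upper}
Let $N\ge C$, $1\le s\le N$, $\sigma>0$, $f\in\F(s,N,\xi)$ and $M\ge Cs\xi^{-1}\log^4N$. Under (I),
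each of the following bounds on the Wiener norm error holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] Least squares over all $s$-sparse vectors has error at most
$C\sigma s\sqrt{\log(2N/s)/(\xi M)}$.
\item[(b)] The Lasso with $\lambda=\lambda_*$ has error at most $C\xi^{-1}\sigma s\sqrt{\log N/M}$.
\item[(c)] If also $M\ge Cs^2\xi^{-1}\log N$, a Lasso with sample weights computed by a convex
program has error at most $C\sigma s\sqrt{\log N/(\xi M)}$.
\end{enumerate}
\end{proposition}

Thus, under the hypotheses of both results, the second term in \eqref{eq:rate} is the minimax rate
whenever it is at most one. The gap between (b) and (c) is a property of the Lasso, and no
data-dependent choice of $\lambda$ closes it.

\begin{theorem}\label{thm:lasso}
Let $s\ge C$, $0<\xi\le c$ and $r=\lceil s/\xi\rceil$. There is $f\in\F(s,17s,\xi)$ with the
following property. For all $N\ge r^{24}$, $M\ge Cr^2\log N$ and $\sigma>0$, with probability at
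least $0.9$ under (I),
\[
\|f_\lambda-f\|_\A\ge c\min\Big\{1,\ \frac{\sigma s}{\xi}\sqrt{\frac{\log N}{M}}\Big\}
\]
holds simultaneously for all $\lambda>0$ and all minimizers in \eqref{eq:lasso}.
\end{theorem}

Finally, \eqref{eq:KKS} does not extend to consecutive states.

\begin{theorem}\label{thm:traj}
Let $N\ge C$ and $0<\xi\le c$. There are two maps in $\F(5,N,\xi)$ such that the following holds
under (T) for all $\sigma\ge1/N$ and $M\le cN\xi^{-4/3}$.
\begin{enumerate}
\item[(a)] For either map, with probability at least $0.9$, we have $\|f_\lambda-f\|_\A\ge1/6$ for
all $\lambda\ge\lambda_*$.
\item[(b)] Every estimator that uses only the noisy states $y_1,\dots,y_M$ has, for one of the two
maps, error at least $1/2$ with probability at least $0.4$.
\end{enumerate}
\end{theorem}

We do not determine the logarithmic factors in the sample size under (I), and we do not claim that
the exponents $24$ and $4/3$ are optimal.

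\section{Proof of Theorems \ref{thm:minimax}--\ref{thm:traj}}

All three proofs use one family of maps. It depends on absolute constants $c_0\in(0,1)$, $L_0$ and an
even integer $m\ge2$, with $L_0\ge4m$, which are fixed in Section~\ref{sec:dyn}. Let $L\ge L_0$ be an
integer. We call a real polynomial $g(t)=\sum_{n=1}^Lg_n\cos\pi nt$ \emph{admissible} if
$\|g\|_\infty\le c_0$, and write $\|g\|_2$ for its norm in $L^2(0,1)$. For $0<\epsilon\le1$ put
\[
\tau=\frac{1+\epsilon}{\pi L},\qquad z=\sin\pi Lt,\qquad \rho=\sin\pi t,\qquad W=z^9(1-z^2)^3,
\]
\begin{equation}\label{eq:family}
p_g(t)=\tau z+(1-\tau)z^3+W\rho^mg,\qquad f_g(x)=\frac{1+p_g(2x-1)}2\,.
\end{equation}
The point $x=1/2$ is fixed, with multiplier $1+\epsilon$. The factor $W$ keeps the critical points
and their orbits in place, and $\rho^m$ makes the perturbation small where most of the mass lies.

\begin{theorem}\label{thm:family}
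For $L\ge L_0$ and $0<\xi\le c$ there is $\epsilon\in(0,1]$ such that the following holds for all
admissible $g$.
\begin{enumerate}
\item[(i)] We have $0\le f_g\le1$, and $f_g$ has an ergodic invariant probability measure
$d\nu_g=h_g(|2x-1|)\,dx$. On $(0,1)$,
\[
\xi\le h_g\le4h_0,\qquad \rho^mh_g+|(\rho^mh_g)'|\le C\xi\,.
\]
\item[(ii)] On $(0,1)$,
\begin{equation}\label{eq:stab}
|h_g-h_0|\le C\|g\|_2\Big(\xi+\frac{h_0}L\Big).
\end{equation}
\item[(iii)] The map $p_0:[0,\frac1{2L}]\to[0,1]$ has an increasing inverse $\psi$. The points
$u_n=\psi^n(1)$ satisfy
\[
\int_{u_n}^1h_0\le C\xi\big(1+(n/L)^{3/4}\big)\quad(n\ge1),\qquad
u_n^2\le\frac{C}{nL^3}\quad(n\ge L).
\]
\item[(iv)] For $n\ne0$, we have $|\int\Phi_n\,d\nu_g|\le CL^2\xi^{-1}|n|^{-1/3}$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:dyn}. To control sparsity, let $\Omega$ be the set of
multiples of $2m+1$ in $[1,L/2]$, and let $g$ have $k$ nonzero coefficients, indexed in $\Omega$.
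The frequencies of $f_g-f_0$ have the form $jL+l\pm n$, where $j$ is odd, $|j|\le15$, $l$ is even,
$|l|\le m$ and $n\in\Omega$. These numbers are distinct and none is a multiple of $L$, whereas $f_0$
has the frequencies $0,\pm L,\pm3L$. Hence $f_g$ has degree at most $17L$, and it is $s$-sparse for
\[
k=\Big\lfloor\frac{s-5}{32(m+1)}\Big\rfloor\asymp s\,.
\]
For $g,\tilde g$ with coefficients indexed in $\Omega$, we also get
\begin{equation}\label{eq:iso}
\|f_g-f_{\tilde g}\|_\A=c_*\sum_n|g_n-\tilde g_n|
\end{equation}
with an absolute constant $c_*>0$. The inequalities of Fano, Hoeffding and Sudakov and the Gaussian
concentration inequality used below can be found in \cite{BLM,Ma}.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Take $L=\lfloor N/17\rfloor$, so that $|\Omega|\asymp N$ and $k\le|\Omega|/4$. By the
Varshamov--Gilbert bound \cite[Lemma 4.10]{Ma}, there is a family $\Sc$ of $k$-element subsets of
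$\Omega$ whose pairwise symmetric differences have at least $k/2$ elements, with
\[
\log|\Sc|\ge ck\log(|\Omega|/k)\ge cs\log(N/s)\,.
\]
For $S\in\Sc$ let
\[
g_S=\alpha\sum_{n\in S}\cos\pi nt,\qquad \alpha=\min\{c_0/k,\ \sigma\sqrt{R/k}\}\,.
\]
These polynomials are admissible, and $\|g_S\|_2^2\le\min\{1,\sigma^2R\}$. By \eqref{eq:iso}, the
maps $f_{g_S}$ are separated by $c_*\alpha k/2\ge c\min\{1,\sigma\sqrt{sR}\}$.

Let $\Gamma$ be the average of $(f_{g_S}-f_0)^2$ over $\Sc$, viewed as a function of $t=|2x-1|$. As
a reference law for one observation, draw $x$ from $\nu_0$ and then $y$ from
$\mathcal N(f_0(x),\sigma^2+\Gamma)$. Let $H$ be the average over $\Sc$ of the Kullback--Leibler
divergence of one observation from this law. At fixed $x$, the average divergence of the Gaussian
laws equals $\frac12\log(1+\Gamma/\sigma^2)$. We bound the divergence of the states by the $\chi^2$
distance and use $h_g\le4h_0$. The chain rule gives
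\begin{equation}\label{eq:H}
H\le\max_S\int_0^1\frac{(h_{g_S}-h_0)^2}{h_0}+2\int_0^1h_0\log\Big(1+\frac\Gamma{\sigma^2}\Big).
\end{equation}
By \eqref{eq:stab} and $h_0\ge\xi$, the first term is at most $C(\xi+L^{-2})\min\{1,\sigma^2R\}$.
Since $\xi\ge1/N$ and $\sigma\le1$, this is at most $C\xi\log(1+R)$.

We split the second integral at $u_1=1/(2L)$. By (i) and $|f_g-f_0|\le\rho^m|g|$,
\[
\int_0^1h_0\Gamma\le C\xi\sigma^2R,\qquad\int_0^{u_1}h_0\Gamma\le C\xi L^{-2}\sigma^2R\,.
\]
As $R\le N^2$, the interval $(0,u_1)$ contributes at most $C\xi\min\{1,R\}$. The interval $(u_1,1)$
has mass at most $C\xi$ by (iii). There we apply $\log(1+R\theta)\le(1+\theta)\log(1+R)$ with
$\theta=\Gamma/(\sigma^2R)$. Altogether, $H\le C\xi\log(1+R)$.

If the constant in the definition of $R$ is small enough, then $MH\le\frac14\log|\Sc|$. By Fano's
inequality, every procedure for identifying $S$ has average error probability at least
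$1-(MH+\log2)/\log|\Sc|\ge1/2$. An estimator whose error is less than half the separation would
identify $S$. This proves the theorem.
\end{proof}

The next proof treats large and small $\lambda$ separately. The two effects are $\ell_1$ analogues
of the large signal bias and the noise barrier of Bellec \cite{Be}.

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
Take $L=s$, let $g$ have $k$ coefficients equal to $c_0/k$, indexed in $\Omega$, and put $f=f_g$.
Let $\ub$ be the coefficient vector of $\Delta=f_g-f_0$. Then $\|\ub\|_1=c_1:=c_*c_0$, and $\ab$
agrees with $\ub$ on the support of $\ub$.

By (i), the periodic function $(\rho^mh_g)(|2x-1|)$ has Lipschitz norm, and hence Wiener norm, at
most $C\xi$. The Fourier coefficients of $Wg$ are bounded by $C/k$. Thus
$|\int\Delta\Phi_n\,d\nu_g|\le C\xi/k\le C/r$ for all $n$. By (iv), we have
$|\int\Phi_n\,d\nu_g|\le Cr^{-4/3}\le1/(2r)$ for $|n|\ge r^{10}$. Write $\mathbb E_M$ for the average
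over $x_1,\dots,x_M$. Since $|\Delta|\le1$, Hoeffding's inequality shows that, with probability at
least $0.99$,
\begin{equation}\label{eq:design}
|\mathbb E_M\Phi_n|\le\frac1r\quad(r^{10}\le|n|\le2N),\qquad
|\mathbb E_M(\Delta\Phi_n)|\le\frac Cr\quad(|n|\le N).
\end{equation}
We condition on such states.

Among the multiples of $2r^{10}$ in $[1,N]$, choose $r$ disjoint groups of at least $\sqrt N$
elements each. For these $n$, the Gaussian variables $X_n=\frac1M\sum_i\eta_i\cos2\pi nx_i$ have
variance at most $\sigma^2/M$. By \eqref{eq:design},
$\mathbb E(X_n-X_{n'})^2\ge(1-3/r)\sigma^2/M$ for $n\ne n'$. Sudakov's inequality shows that the
expected maximum in each group is at least $4\lambda_0$, where
$\lambda_0=c\sigma\sqrt{\log N/M}$. By Gaussian concentration, each maximum is below $2\lambda_0$
with probability at most $N^{-c}$. Using Markov's inequality for the number of such groups, we find
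that with probability at least $0.95$ there is a set $U$ of these frequencies with
\begin{equation}\label{eq:noise}
\frac r2\le|U|\le r,\qquad X_n\ge2\lambda_0\ \ (n\in U),\qquad
\Big|\frac1M\sum_i\eta_i\Delta(x_i)\Big|\le\frac{3\sigma}{\sqrt M}\le\frac{c_1\lambda_0}4\,.
\end{equation}

The rest is deterministic. With $\db=\ab_\lambda-\ab$, the optimality condition for
\eqref{eq:lasso} reads
\begin{equation}\label{eq:KKT}
\tfrac1M\Gb^*(\etab-\Gb\db)=\lambda\zb,\qquad
|z_n|\le1,\qquad \bar z_n(\ab_\lambda)_n=|(\ab_\lambda)_n|\,.
\end{equation}
Let $\lambda\le\lambda_0$. Each $n'$ is at distance less than $r^{10}$ from at most one element of
$U$. Hence $\sum_{n\in U}|\mathbb E_M\Phi_{n'-n}|\le2$ for $|n'|\le N$. Summing the real parts of
\eqref{eq:KKT} over $U$ gives $2\lambda_0|U|-2\|\db\|_1\le\lambda_0|U|$, so
$\|\db\|_1\ge r\lambda_0/4$.

Let $\lambda\ge\lambda_0$. On the support of $\ub$ we have
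$\operatorname{Re}\bar z_nu_n\ge|(\ab_\lambda)_n|-|d_n|\ge|u_n|-2|d_n|$. Pairing \eqref{eq:KKT} with
$\ub$ and using \eqref{eq:design} and \eqref{eq:noise} gives
\[
\lambda(c_1-2\|\db\|_1)\le\frac{c_1\lambda_0}4+\frac Cr\|\db\|_1\,.
\]
So either $\|\db\|_1\ge c_1/4$ or $\|\db\|_1\ge cr\lambda_0$.
\end{proof}

We will also use that, for any states and $N\ge C$, with probability at least $0.99$,
\begin{equation}\label{eq:Gmax}
\|\Gb^*\etab\|_\infty\le\sigma\sqrt{3M\log N}\,.
\end{equation}
Indeed, the modulus of a complex number is at most $1/\cos(\pi/8)$ times its largest component in
eight equally spaced directions. A union bound gives failure probability at most
$8(2N+1)N^{-5/4}$.

\begin{proof}[Proof of Theorem \ref{thm:traj}]
We take the maps $f_0$ with $L=\lfloor N/3\rfloor$ and $L=\lfloor N/3\rfloor-1$. From
\[
p_0=\tfrac{3+\tau}4\sin\pi Lt-\tfrac{1-\tau}4\sin3\pi Lt
\]
we see that $\|f_0\|_\A=1$ and $\|f_0-\half\|_\A=\half$, and that the two maps are at distance $1$.

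Let $n=\lfloor c_2L\xi^{-4/3}\rfloor$. If $c_2$, and then the constant $c$ of the theorem, are small
enough, then $n\ge\max\{L,M\}$, and (iii) gives $|2x_1-1|\le u_{2n}$ with probability at least
$0.99$. In that case $|2x_{i+1}-1|\le u_n$ for $i\le M$, and so
\begin{equation}\label{eq:stuck}
\sum_{i=1}^M\big(f_0(x_i)-\half\big)^2\le CN^{-3}\le C\sigma^2/N\,.
\end{equation}
For $N\ge C$, both laws of $\yb$ are therefore within total variation distance $0.02$ of
$\mathcal N(\half,\sigma^2)^{\otimes M}$. This gives (b).

For (a), let $\ab^0$ be the coefficient vector of the constant $\half$. By \eqref{eq:Gmax} and
\eqref{eq:stuck}, $\|\Gb^*(\yb-\Gb\ab^0)\|_\infty\le M\lambda/2$ for all $\lambda\ge\lambda_*$.
Comparing the objective in \eqref{eq:lasso} at $\ab_\lambda$ and $\ab^0$ yields
$2\|\ab_\lambda\|_1\le1+\|\ab_\lambda-\ab^0\|_1$. With $\db=\ab_\lambda-\ab$, this implies
$2-2\|\db\|_1\le\frac32+\|\db\|_1$, that is, $\|\db\|_1\ge1/6$.
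\end{proof}

\section{Proof of Theorem \ref{thm:family}}\label{sec:dyn}

Since $p_g$ is odd, we study $T=|p_g|$ on $(0,1)$. Unless stated otherwise, constants are independent
of $L$, $\epsilon$ and $g$.

The \emph{branches} are the intervals $J_j=(\frac{j-1}{2L},\frac j{2L})$, $1\le j\le2L$. Those with
$1<j<2L$ are called \emph{inner}. Parametrize $J_j$ affinely by $t=t_j(v)$, $v\in(0,1)$, so that
$|z|=\zeta:=\sin(\pi v/2)$. Then
\[
T(t_j(v))=F(v)=\tau\zeta+(1-\tau)\zeta^3+\zeta^9(1-\zeta^2)^3\gamma(v),\qquad
\gamma=(\rho^mg)\circ t_j\,.
\]
For $g=0$, the function $F=F_0$ is the same on all branches. Note that
\begin{equation}\label{eq:Lrho}
L\rho\ge\zeta\ge v\ \text{ on all branches},\qquad L\rho\ge1\ \text{ on inner branches}.
\end{equation}
We measure distances in $(0,1)$ with the metric $dt/\rho$, and put
\[
D=\rho\frac d{dt},\qquad q=\frac{\rho\circ T}{\rho\,T'},\qquad b=\frac{(\rho\circ T)\,T''}{(T')^2}\,.
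\]
Thus $|q|$ is the factor by which the inverse branches contract this metric.

\begin{lemma}\label{le:branch}
Let $L$ be large, $m\le L$, and $c_0$ small. Then
\begin{equation}\label{eq:F}
\begin{gathered}
F\asymp v(\tau+v^2),\qquad1-F\asymp(1-v)^2,\qquad F'\asymp(\tau+v^2)(1-v),\\
|F''|\le Cv,\qquad|F'''|\le C\,.
\end{gathered}
\end{equation}
In particular, $T$ maps each branch diffeomorphically onto $(0,1)$. With $\omega=v^2/(\tau+v^2)$, we
have $1-|q|\ge c\omega$ on all branches and $|q|\le4/5$ on inner branches. There is an absolute
$K\ge1$ such that
\begin{equation}\label{eq:K}
|b|+|q\,Db|+|Dq|\le K(1-|q|)\,.
\end{equation}
None of the constants depends on $m$.
\end{lemma}

\begin{proof}
The polynomial $\rho^mg$ has degree at most $2L$ in $\pi t$, so Bernstein's inequality gives
$|\gamma^{(l)}|\le\pi^lc_0$. For small $\tau$ and $c_0$ it follows that
\[
F=\zeta\big(\tau+(1+\theta_1)\zeta^2\big),\qquad
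F'=\tfrac\pi2\sqrt{1-\zeta^2}\,\big(\tau+(3+\theta_2)\zeta^2\big)
\]
with $|\theta_1|,|\theta_2|\le0.01$, and that $0.99\le(1-F)/(1-\zeta)\le3.01$. Together with direct
differentiation, this gives \eqref{eq:F}. Since $|T'|=2LF'$,
\[
|q|\le\frac{\min\{F,1-F\}}{L\rho\sqrt{1-\zeta^2}\,(\tau+2.99\zeta^2)}\,.
\]
For $\zeta\ge4/5$, \eqref{eq:Lrho} gives $|q|\le1.01\,\zeta^{-3}\sqrt{(1-\zeta)/(1+\zeta)}<0.7$. For
$\zeta\le4/5$ we use $\sqrt{1-\zeta^2}\ge\max\{3/5,1-\zeta^2\}$ and obtain
\[
|q|\le\frac\zeta{L\rho}\cdot\frac{\tau+1.1\zeta^2}{\tau+1.7\zeta^2}\,.
\]
By \eqref{eq:Lrho}, both claims on $q$ follow.

Put $\beta=\sin(\pi F)/F'$. Then $qD=\beta\frac d{dv}$, and \eqref{eq:F} gives
\begin{equation}\label{eq:beta}
0\le\beta\le Cv(1-v)\,.
\end{equation}
Differentiation yields
\[
b=\frac{\beta F''}{F'},\qquad\beta'=\pi\cos\pi F-b,\qquad
q\,Db=\beta'b+\frac{\beta^2F'''}{F'}-b^2\,.
\]
Hence $|b|+|q\,Db|\le C\omega$. Finally,
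\[
Dq=\pi\cos\pi T-b-\pi q\cos\pi t\,.
\]
This is bounded, which suffices on inner branches. On the two outer branches we have
$q\cos\pi t=|q|\,|\cos\pi t|$, and both $\cos\pi T$ and $|\cos\pi t|$ equal $1+O(v^2)$. As
$v^2\le2\omega$, we get $|Dq|\le\pi(1-|q|)+C\omega$ there.
\end{proof}

We now fix an even $m\ge K+2$, and then $L_0\ge4m$ large. The transfer operator
$\Pc_g\varphi(u)=\sum_{Tt=u}\varphi(t)/|T'(t)|$ preserves integrals. On each branch separately,
\begin{equation}\label{eq:E}
D\Pc_g=\Pc_gE,\qquad E\varphi=q\,D\varphi-b\varphi\,.
\end{equation}
Let $\mu=\Pc_01=1/(F_0'\circ F_0^{-1})$. Then
\begin{equation}\label{eq:mu}
\int_0^1\mu=1,\qquad c\le\mu\le C/\rho,\qquad|D\mu|\le K\mu,\qquad
\Pc_g\mathbf 1_{J_j}\asymp\mu/L\,.
\end{equation}
For the last relation, note that by \eqref{eq:F} the equality $F(v)=F_0(v_0)$ implies $v\asymp v_0$
and $1-v\asymp1-v_0$, and thus $F'(v)\asymp F_0'(v_0)$. The others follow from
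\eqref{eq:F}--\eqref{eq:E}.

Let $\Cc$ be the cone of locally Lipschitz functions on $(0,1)$ with $|D\varphi|\le2K\varphi$ almost
everywhere. The values of $\varphi\in\Cc$ at points within bounded distance are comparable. As the
distance from $t$ to $\half$ is at most $\pi^{-1}\log(2/\rho(t))$, we also have
\begin{equation}\label{eq:growth}
\rho^{m-1}\varphi\le C\varphi(\half)\,.
\end{equation}
By \eqref{eq:K}, $|E\varphi|\le(2K-K(1-|q|))\varphi$ for $\varphi\in\Cc$. On each of the at least
$L-1$ branches contained in $[\frac14,\frac34]$, we have $(1-|q|)\varphi\ge c\varphi(\half)$. Hence
\eqref{eq:E} and \eqref{eq:mu} give
\begin{equation}\label{eq:slack}
2K\Pc_g\varphi-|D\Pc_g\varphi|\ge c\,\varphi(\half)\,\mu\qquad(\varphi\in\Cc).
\end{equation}
In particular, $\Pc_g$ preserves $\Cc$.

\begin{lemma}\label{le:exist}
There is an integrable $\phi_g\in\Cc$ with $\Pc_g\phi_g=\phi_g$, $\phi_g(\half)=1$ and $\phi_g\ge c$.
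Its derivative is locally Lipschitz, and $|D^2\phi_g|\le8K^2\phi_g$ almost everywhere. With
$Z_g=\int_0^1\phi_g$ and $h_g=\phi_g/Z_g$, the measure $h_g(|2x-1|)\,dx$ is invariant and ergodic
for $f_g$.
\end{lemma}

\begin{proof}
We have
\[
E^2\varphi=q^2D^2\varphi+(q\,Dq-2qb)D\varphi+(b^2-q\,Db)\varphi\,.
\]
By \eqref{eq:K}, the condition $|D^2\varphi|\le8K^2\varphi$ is therefore preserved by $\Pc_g$ within
$\Cc$. So it holds for the probability densities $\varphi_n=\frac1n\sum_{l<n}\Pc_g^l1$. Probability
densities in $\Cc$ are locally uniformly bounded. Hence a subsequence converges in
$C^1_{\rm loc}$ to an integrable fixed point of $\Pc_g$ with the same derivative bounds.

To see that the limit is nonzero, let $V=-\log\rho\ge0$. The function $V\circ T$ is integrable, and
$V\circ T\le V-\log(1+\epsilon/2)$ near $0$ and $1$. Thus every probability density $\varphi\in\Cc$
satisfies
\[
\int V\,\Pc_g\varphi\le\int V\varphi-\log(1+\epsilon/2)+C_T\,\varphi(\half)\,,
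\]
where $C_T$ depends on $T$. Summation over $\varphi=\Pc_g^l1$ gives $\liminf\varphi_n(\half)>0$. We
normalize the limit to obtain $\phi_g$, and \eqref{eq:slack} gives $\phi_g\ge c\mu\ge c$. Since $p_g$
is odd, the even extension of $\phi_g$ is invariant under $p_g$.

Let $B\subset[-1,1]$ be $p_g$-invariant and of positive measure. By Poincar\'e recurrence, $B$ has a
density point $t$ such that $|t|$ is recurrent under $T$ and never hits an endpoint of a branch. Let
$Y\subset(0,1)$ be a compact interval containing $J_2$, $J_3$ and a neighborhood of $|t|$. Whenever
$T^n|t|\in Y$, pull $Y$ back along the orbit to an interval $Y_n\ni|t|$. Pulling back never
increases length in our metric. At each earlier visit to $Y$, the interval lies in a fixed compact
set, on which $\sup|q|<1$. So the intervals $Y_n$ shrink to $|t|$. By \eqref{eq:E}, the absolute
derivatives of all inverse branches of $T^n$ belong to $\Cc$, so their distortion on $Y$ is bounded.
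It follows that $B$ contains $Y$ or $-Y$ up to a null set. Both are mapped onto $[-1,1]$ by $p_g$,
so $B$ has full measure.
\end{proof}

The mixing time of $T$ is not bounded uniformly in $\epsilon$. The next lemma replaces a spectral
gap.

\begin{lemma}\label{le:split}
Let $\varphi\in\Cc$ be integrable, and suppose that $\chi=\varphi-\Pc_0\varphi$ satisfies
$|\chi|+|D\chi|\le\theta\mu$. Then $|\varphi-\varphi(\half)\phi_0|\le C\theta\phi_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:mu} and \eqref{eq:slack}, the linear operator
$\Qc\varphi=\Pc_0\varphi-\kappa\varphi(\half)\mu$ preserves $\Cc$ for a small absolute $\kappa>0$.
Since $\int\Qc\varphi=\int\varphi-\kappa\varphi(\half)$, the series $\sum_n(\Qc^n\varphi)(\half)$
converges. Hence $\Qc^n\varphi\to0$ pointwise, and
\[
\varphi=\sum_{n\ge0}\Qc^n(\varphi-\Qc\varphi)=\sum_{n\ge0}\Qc^n\big(\chi+\kappa\varphi(\half)\mu\big).
\]
In particular, $\phi_0=\kappa\sum_n\Qc^n\mu$, so that
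$\varphi-\varphi(\half)\phi_0=\sum_n\Qc^n\chi$. As $|D\mu|\le K\mu$, both functions
$3\theta\mu\pm\chi$ lie in $\Cc$. Therefore $|\Qc^n\chi|\le3\theta\,\Qc^n\mu$, and the claim follows
by summation.
\end{proof}

\begin{lemma}\label{le:stab}
If $c_0$ is small enough, then $\frac12\phi_0\le\phi_g\le2\phi_0$ and
\[
|h_g-h_0|\le C\|g\|_2\Big(\frac1{Z_0}+\frac{h_0}L\Big).
\]
\end{lemma}

\begin{proof}
Put $\delta=\|g\|_2$ and $e=\phi_g-\Pc_0\phi_g=(\Pc_g-\Pc_0)\phi_g$. Then $\int e=0$. We first show
that
\begin{equation}\label{eq:e}
|e|+|e'|\le C\delta\,.
\end{equation}
For $0\le\theta\le1$, let $F$, $T$ and $E$ refer to the admissible polynomial $\theta g$.
Differentiating the inverse branches in $\theta$ gives
\[
\partial_\theta\Pc_{\theta g}\phi_g=-\Pc_{\theta g}w,\qquad
w=\frac d{dv}\Big(\frac{\partial_\theta F}{F'}\,\phi_g\Big)
=\frac d{dv}\Big(\zeta^9(1-\zeta^2)^3\cdot\frac1{F'}\cdot g\cdot\rho^m\phi_g\Big).
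\]
Let $\delta_j$ be the $C^2$ norm of $g\circ t_j$. On $J_j$, for $l=0,1,2$, the operator
$v^l(1-v)^l(d/dv)^l$ applied to the four factors gives functions bounded by constant multiples of
\[
v^9(1-v)^6,\qquad\frac1{v^2(1-v)},\qquad\delta_j,\qquad1,
\]
respectively. For the second factor this follows from \eqref{eq:F}. For the fourth it follows from
Lemma~\ref{le:exist}, \eqref{eq:Lrho} and \eqref{eq:growth}. The product rule, \eqref{eq:beta} and
\eqref{eq:F} now yield
\[
|w|+|Ew|\le C\delta_jv^6(1-v)^4\le C\delta_j(\rho\circ T)^2\quad\text{on }J_j\,.
\]
The $C^2$ norm on $(0,1)$ is controlled by the $L^1$ norms of the derivatives of order at most
three. By Cauchy--Schwarz and Parseval,
\[
\frac1{2L}\sum_j\delta_j\le C\sum_{l=0}^3(2L)^{-l}\|g^{(l)}\|_2\le C\delta\,.
\]
Thus \eqref{eq:E} and \eqref{eq:mu} give
$|\Pc_{\theta g}w|+|D\Pc_{\theta g}w|\le C\delta\rho^2\mu\le C\delta\rho$. Integration in $\theta$
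proves \eqref{eq:e}.

One more application of $\Pc_0$ gains a factor $1/L$. Indeed,
\[
\Pc_0e=\mu\cdot(\bar e\circ F_0^{-1}),\qquad\bar e=\frac1{2L}\sum_je\circ t_j\,.
\]
The function $\bar e$ has mean zero and $|\bar e'|\le C\delta/L$, so also $|\bar e|\le C\delta/L$.
By \eqref{eq:beta} and \eqref{eq:mu}, we get $|\Pc_0e|+|D\Pc_0e|\le C\delta\mu/L$.

We apply Lemma~\ref{le:split} to $\varphi=\Pc_0\phi_g=\phi_g-e$, for which $\chi=\Pc_0e$. This gives
\[
\phi_g=\alpha\phi_0+e+\tilde e,\qquad\alpha=1-e(\half),\qquad|\tilde e|\le C\delta\phi_0/L\,.
\]
Since $\phi_0\ge c$ and $\delta\le c_0$, the first claim follows after decreasing $c_0$, which does
not affect the earlier constants. Finally, $Z_g=\alpha Z_0+\int\tilde e$, and hence
\[
h_g-h_0=\frac1{Z_g}\Big(e+\tilde e-h_0\int\tilde e\Big).
\]
As $Z_g\ge Z_0/2$, the second claim follows.
\end{proof}

It remains to choose $\epsilon$. Recall that $\psi=F_0^{-1}/(2L)$.

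\begin{lemma}\label{le:mass}
We have $\phi_0(u)\asymp(1-u)^{-1/2}$ for $\half\le u<1$, and
\[
\int_{\psi(u)}^u\phi_0\asymp L\psi(u)+\sqrt{\psi(u)}\qquad(0<u\le1).
\]
\end{lemma}

\begin{proof}
With $u=F_0(v)$, invariance means
\[
\frac{\phi_0(u)}{\mu(u)}=\frac1{2L}\sum_j\phi_0(t_j(v))\,.
\]
At $u=\half$ the left side is at most $C$. By \eqref{eq:Lrho}, each inner branch has bounded length
in our metric, and so does the part of each outer branch where $u\ge\half$. Together with
$\phi_0\ge c$, this shows that the right side is comparable to $1$ for $u\ge\half$. It also shows
that the contribution $\Sigma(v)$ of the inner branches is comparable to $1$ for all $v$. The first
claim follows, since $\mu(u)\asymp(1-u)^{-1/2}$ for $u\ge\half$. The second follows from the
invariance of the measure, applied to $(0,u)$:
\[
\int_0^u\phi_0=\int_0^{\psi(u)}\phi_0+\int_0^{2L\psi(u)}\Sigma(v)\,dv+\int_{1-\psi(u)}^1\phi_0\,.
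\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:family}]
Put $v_n=2Lu_n$ for $n\ge1$. Then $v_1=1$ and $v_{n-1}=2LF_0(v_n)$. Using $2L\tau=2(1+\epsilon)/\pi$,
$\frac2\pi\zeta=v-O(v^3)$ and $v\le\zeta\le\pi v/2$, we get
\begin{equation}\label{eq:rec}
(1+\epsilon)v_n+Lv_n^3\le v_{n-1}\le(1+\epsilon)v_n+8Lv_n^3\qquad(n\ge2).
\end{equation}
In the same way, $\psi(u)\le u/(1+\epsilon)$ for all $u$. By Lemma~\ref{le:mass},
\begin{equation}\label{eq:Lambda}
\int_{u_n}^1\phi_0\asymp\sum_{l=1}^n\big(v_l+\sqrt{v_l/L}\big),\qquad
Z_0\asymp\Lambda(\epsilon):=\sum_{l\ge1}\big(v_l+\sqrt{v_l/L}\big).
\end{equation}
Each $v_n$ is continuous in $\epsilon\in[0,1]$, and $v_n\le(1+\epsilon)^{1-n}$. So $\Lambda$ is
continuous on $(0,1]$, and $\Lambda(1)\le C$. At $\epsilon=0$, \eqref{eq:rec} gives
$v_n^{-2}\le v_{n-1}^{-2}+16L$, so the series diverges. By Fatou's lemma, $\Lambda(\epsilon)\to\infty$
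as $\epsilon\to0$.

Lemmas~\ref{le:exist} and \ref{le:stab} give $h_g\ge c_3/\Lambda(\epsilon)$ with an absolute
$c_3>0$. For $\xi\le c$ we can choose $\epsilon$ with $\Lambda(\epsilon)=c_3/\xi$. Then $h_g\ge\xi$
and $Z_g\asymp1/\xi$. Parts (i) and (ii) now follow from Lemmas~\ref{le:branch}, \ref{le:exist} and
\ref{le:stab} and from \eqref{eq:growth}.

For (iii), let $n_0$ be the last index with $Lv_n^2>1$. By \eqref{eq:rec}, $v_n\le2^{1-n}$ for
$n\le n_0$, so $n_0\le L/2$. For $n>n_0$, the inequality $(1+\theta)^{-2}\le1-\theta/2$ on $[0,1]$
gives $v_n^{-2}\ge v_{n-1}^{-2}+L/2$. Hence
\[
v_n^2\le\frac2{L(n-n_0)}\qquad(n>n_0).
\]
This is the bound on $u_n$. It also bounds the first sum in \eqref{eq:Lambda} by
$C(1+(n/L)^{1/2}+(n/L)^{3/4})$, which proves (iii).

For (iv) we need a lower bound on $\epsilon$. Let $n_1\ge2$ be the first index with
$8Lv_n^2\le\epsilon$. By \eqref{eq:rec},
\[
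\sqrt{\epsilon/(8L)}\le v_{n_1-1}=\sum_{n\ge n_1}(v_{n-1}-v_n)\le2\epsilon\Lambda(\epsilon)\,,
\]
so $\epsilon\ge c\xi^2/L$. Summing Lemma~\ref{le:mass} along the $\psi$-orbit of $u$ gives
$\int_0^u\phi_0\le CL\sqrt u/\epsilon$. Together with the bound on $\phi_0$ near $1$, we obtain
\[
\int_{\{\rho\le\theta\}}h_g\le CL^2\xi^{-1}\sqrt\theta\qquad(0<\theta\le1).
\]
Since $h_g\in\Cc$, the function $\min\{1,\rho/\theta\}h_g$ has total variation at most $C/\theta$.
Integration by parts therefore gives
\[
\Big|\int\Phi_n\,d\nu_g\Big|=\Big|\int_0^1h_g(t)\cos\pi nt\,dt\Big|
\le CL^2\xi^{-1}\sqrt\theta+\frac C{|n|\theta}\,.
\]
The choice $\theta=|n|^{-2/3}$ proves (iv).
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}

Since $h\ge\xi$, each state can be generated by drawing it uniformly with probability $\xi$, and from
a residual distribution otherwise. With probability at least $0.99$, the number $M'$ of uniform draws
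is at least $\xi M/2$. Let $\Gb'$ consist of the corresponding rows; the estimators need not know
which rows these are.

We use the restricted isometry property of bounded orthonormal systems \cite[Theorem 12.31]{FR}. For
$M'\ge Cs\log^4N$ independent uniform points, it states that with probability at least $0.99$,
\begin{equation}\label{eq:RIP}
\tfrac12\|\db\|_2^2\le\tfrac1{M'}\|\Gb'\db\|_2^2\le\tfrac32\|\db\|_2^2
\qquad\text{for all $101s$-sparse }\db\,.
\end{equation}
Below, $\db$ is the error of the estimator and $I$ is the support of $\ab$.

(a) Optimality gives $\|\Gb\db\|_2^2\le2\operatorname{Re}\langle\etab,\Gb\db\rangle$. The vector
$\Gb\db$ lies in one of $\binom{2N+1}s$ subspaces of real dimension at most $4s$. Gaussian
concentration and a union bound give $\|\Gb\db\|_2\le C\sigma\sqrt{s\log(2N/s)}$ with probability at
least $0.99$. By \eqref{eq:RIP},
$\|\db\|_1\le\sqrt{2s}\,\|\db\|_2\le C\sqrt{s/(\xi M)}\,\|\Gb\db\|_2$.

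(b) We follow \cite{BRT}. On the event \eqref{eq:Gmax}, comparison of the objective at
$\ab_\lambda$ and $\ab$ gives
\begin{equation}\label{eq:basic}
\tfrac1M\|\Gb\db\|_2^2\le\lambda\big(3\|\db_I\|_1-\|\db_{I^c}\|_1\big),\qquad\text{so}\qquad
\|\db\|_1\le4\sqrt s\,\|\db_I\|_2\,.
\end{equation}
Split $I^c$ into blocks of size $100s$ in order of decreasing $|d_n|$. The $\ell_2$ norms of all
blocks after the first sum to at most $\|\db_{I^c}\|_1/(10\sqrt s)\le0.3\|\db_I\|_2$. Hence
\eqref{eq:RIP} gives $\|\Gb\db\|_2\ge\|\Gb'\db\|_2\ge\frac13\sqrt{M'}\,\|\db_I\|_2$. Inserting this
into \eqref{eq:basic} yields $\|\db\|_1\le Cs\lambda/\xi$.

(c) Reweighting rows to exploit a hidden good subsample is an idea from semi-random sparse recovery
\cite{KLLST}. Choose $w\in[0,1]^M$ to maximize $M_w=\sum_iw_i$ subject to the convex constraints
\[
\Big|\sum_iw_i\Phi_n(x_i)\Big|\le\frac{M_w}{32s}\qquad(0<|n|\le2N).
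\]
By Hoeffding's inequality, the indicator of the uniform draws is feasible with probability at least
$0.99$, and then $M_w\ge\xi M/2$. Solve \eqref{eq:lasso} with the loss
$M_w^{-1}\sum_iw_i|y_i-(\Gb\ab')_i|^2$ and $\lambda=4\sigma\sqrt{\log N/M_w}$. The weights depend only
on the states, and $\sum_iw_i^2\le M_w$. So the weighted versions of \eqref{eq:Gmax} and
\eqref{eq:basic} hold with $M_w$ in place of $M$. The constraints give
\[
\frac1{M_w}\sum_iw_i|(\Gb\db)_i|^2\ge\|\db\|_2^2-\frac{\|\db\|_1^2}{32s}\ge\frac12\|\db_I\|_2^2\,,
\]
and hence $\|\db\|_1\le24s\lambda$.\qed

\begin{thebibliography}{99}\small

\bibitem{BS} W.~Bahsoun and B.~Saussol. Linear response in the intermittent family: differentiation
in a weighted $C^0$-norm. arXiv:1512.01080.

\bibitem{BT} V.~Baladi and M.~Todd. Linear response for intermittent maps. \emph{Comm. Math. Phys.}
347, 2016.

\bibitem{Be} P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex
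estimators. arXiv:1804.01230.

\bibitem{BRT} P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig
selector. \emph{Ann. Statist.} 37, 2009.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford
University Press, 2013.

\bibitem{BPK} S.~L. Brunton, J.~L. Proctor and J.~N. Kutz. Discovering governing equations from data
by sparse identification of nonlinear dynamical systems. \emph{Proc. Natl. Acad. Sci. USA} 113, 2016.

\bibitem{DHL} A.~S. Dalalyan, M.~Hebiri and J.~Lederer. On the prediction performance of the Lasso.
\emph{Bernoulli} 23, 2017.

\bibitem{FMS} S.~Fattahi, N.~Matni and S.~Sojoudi. Learning sparse dynamical systems from a single
sample trajectory. arXiv:1904.09396.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem{GAL} M.~Gallo, F.~Anselmi and P.~Lazzari. The dynamics of discoverability: how trajectories
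and priors shape equation recovery. arXiv:2607.18490.

\bibitem{KLLST} J.~Kelner, J.~Li, A.~Liu, A.~Sidford and K.~Tian. Semi-random sparse recovery in
nearly-linear time. \emph{Conference on Learning Theory}, 2023.

\bibitem{Ko} A.~Korepanov. Linear response for intermittent maps with summable and nonsummable decay
of correlations. \emph{Nonlinearity} 29, 2016.

\bibitem{KKM} A.~Korepanov, Z.~Kosloff and I.~Melbourne. Explicit coupling argument for non-uniformly
hyperbolic transformations. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 149, 2019.

\bibitem{KKS} F.~Krahmer, C.~K\"uhn and N.~Sissouno. Predicting sparse circle maps from their
dynamics. arXiv:1911.06312.

\bibitem{Le} J.~Lepp\"anen. Linear response for intermittent maps with critical point.
arXiv:2306.02310.

\bibitem{LSV} C.~Liverani, B.~Saussol and S.~Vaienti. A probabilistic approach to intermittency.
\emph{Ergodic Theory Dynam. Systems} 19, 1999.

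\bibitem{Ma} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Lecture Notes in
Mathematics 1896, Springer, 2007.

\bibitem{Nu} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z.
Wahrsch. Verw. Gebiete} 43, 1978.

\bibitem{PM} R.~Pathak and C.~Ma. On the design-dependent suboptimality of the Lasso.
arXiv:2402.00382.

\bibitem{PoMa} Y.~Pomeau and P.~Manneville. Intermittent transition to turbulence in dissipative
dynamical systems. \emph{Comm. Math. Phys.} 74, 1980.

\bibitem{RWY} G.~Raskutti, M.~J. Wainwright and B.~Yu. Minimax rates of estimation for
high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem{RZ} M.~Rudelson and S.~Zhou. Reconstruction from anisotropic random measurements.
\emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{STW} H.~Schaeffer, G.~Tran and R.~Ward. Extracting sparse high-dimensional dynamics from
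limited data. \emph{SIAM J. Appl. Math.} 78, 2018.

\bibitem{Th} M.~Thaler. Estimates of the invariant densities of endomorphisms with indifferent fixed
points. \emph{Israel J. Math.} 37, 1980.

\bibitem{Ve} N.~Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons.
\emph{Electron. J. Stat.} 6, 2012.

\bibitem{ZWJ} Y.~Zhang, M.~J. Wainwright and M.~I. Jordan. Optimal prediction for sparse linear
models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11, 2017.

\end{thebibliography}
\end{document}
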